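# Slater-Type Duality with Nonsolid Cones: A Classification of the Constraint Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularity conditions of Slater type remain valid when the constraint is relaxed. Among closed convex cones with a nonsupport point in a Banach space, we determine those for which every convex problem with finitely many objectives admits a nonvacuous condition of this kind that guarantees Lagrange multipliers. They are the solid cones and one class of nonsolid cones, modelled on the positive cone of $c_0$. For this class we prove a Slater theorem for closely convexlike set-valued problems, in which the required slack depends on the problem and on the Slater point. For every other such cone, a single conic linear program has no multiplier at a residual set of relaxations of each feasible right-hand side. Among Banach lattices whose positive cone has a nonsupport point, only the spaces $C(K)$ and $c_0$ admit a Slater theorem in this sense.

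**Keywords** Set-valued optimization · Duality · Slater condition · Nonsolid cone · Closely convexlike mapping · Q-efficient solution

**Mathematics Subject Classification** 49N15 · 46B40 · 90C46 · 90C48

## 1 Introduction

Slater's theorem provides Lagrange multipliers for a convex problem with the constraint $G(x)\le z$ as soon as some point leaves a slack in the interior of the ordering cone $D$. The positive cones of $c_0$, $l^p$ and $L^p[0,1]$, $p<\infty$, have no interior. Much work has therefore gone into finding a substitute.

Borwein and Lewis [1] introduced the quasi-relative interior and obtained a duality theorem for finitely many constraints. For infinitely many constraints, the generalized Slater condition is supplemented by further hypotheses, see [2–5]. In set-valued optimization, Anh [6] proved strong duality for Q-efficient solutions of closely convexlike problems. He assumed a slack that is a nonsupport point of $D$, together with a condition on a contingent cone at the solution, and asked whether his assumption holds in general. Recent results on perturbed conic programs and on infinite convex programs are given in [7,8].

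The Brøndsted–Rockafellar theorem [9] yields multipliers at a dense set of right-hand sides when the value function is proper, convex and lower semicontinuous. In the other direction, supporting prices can fail to exist generically [10]. These results leave a basic question open: for which cones can any notion of interior give a Slater theorem with no supplementary hypothesis?

To make the question precise, we use a feature that the interior-point conditions share. If the slack lies in the interior, intrinsic core, quasi-relative interior or set of nonsupport points of $D$, then it still does so after $z$ is increased. The weakest sufficient condition with this feature is that multipliers exist at every $z'\ge z$. We ask for which cones every convex problem has such a $z$.

Theorem 3.7 answers this for all closed convex cones with a nonsupport point in a Banach space, and for finite-dimensional objective spaces. Either $D$ is solid, or it has both of the following properties:

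- the dual cone has a bounded base;
- bounded subsets of $D$ are finitely generated up to an arbitrarily small error (Definition 2.2).

The second alternative gives a Slater theorem without interior points. It needs no continuity, closedness or compactness of the data, but the direction of the required slack depends on the problem and on the Slater point. For all remaining cones, including every nonsolid cone with a nonsupport point in a reflexive space, no condition of Slater type suffices, even one tailored to the problem.

Section 2 studies the two properties above. Section 3 contains the duality theorem, its converse, and the resulting classifications of lattices, C\*-algebras and Banach spaces. Kuhn–Tucker conditions for Q-efficient solutions follow in Sect. 4.

## 2 Preliminaries

Throughout, $Z$ is a real Banach space with closed unit ball $B_Z$, and $D\subseteq Z$ is a closed convex cone, not necessarily pointed. We write $w\le z$ if $z-w\in D$. The dual cone is $D^*$, and
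$$D^*_\rho:=\{\lambda\in D^* : \|\lambda\|\le\rho\}$$
is weak\* compact. The set of nonsupport points of $D$ is
$$N(D)=\{e\in D : \lambda(e)>0\ \text{ for all }\lambda\in D^*\setminus\{0\}\}.$$
The cone is *solid* if $\operatorname{int}D\ne\emptyset$, and *generating* if $D-D=Z$. It is *normal* if, for some constant $c$, $0\le w\le z$ implies $\|w\|\le c\|z\|$.

We use three standard facts.

First, $D$ is generating if and only if $D^*$ is normal, and $D$ is normal if and only if $D^*$ is generating, see [11,12]. If $D$ is generating, there is $\gamma\ge1$ such that every $h\in Z$ is a difference of two elements of $D$ of norm at most $\gamma\|h\|$. In that case
$$\|\lambda\|\le\gamma\sup\{\lambda(d) : d\in D\cap B_Z\}\qquad(\lambda\in D^*).\tag{2.1}$$

Second, the Hahn–Banach theorem gives
$$\operatorname{dist}(\nu,D^*)=\sup\{-\nu(d) : d\in D\cap B_Z\}\qquad(\nu\in Z^*).\tag{2.2}$$

Third, the minimax theorem [13] states that $\min_K\sup_L f=\sup_L\min_K f$ when $K$ is compact convex, $L$ is convex, and $f$ is affine in each variable and continuous in the variable ranging over $K$.

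**Lemma 2.1** *If $N(D)\neq\emptyset$ and $D$ is not solid, then $D^*$ contains a weak\* null sequence of unit vectors.*

*Proof* Let $e\in N(D)$. If $\lambda(e)\ge\delta\|\lambda\|$ on $D^*$ for some $\delta>0$, then $e+\delta B_Z\subseteq D$. Hence there are unit vectors $\mu_n\in D^*$ with $\mu_n(e)\to0$. Every weak\* cluster point lies in $D^*$ and vanishes at $e$, so it is $0$. □

**Definition 2.2** We consider the following properties of $D$.

- **(H1)** There is $e^{**}\in Z^{**}$ with $e^{**}(\lambda)\ge\|\lambda\|$ for all $\lambda\in D^*$.
- **(H2)** For every nonempty bounded set $\Omega\subseteq D$ and every $\eta>0$, there is a finite set $K\subseteq\Omega$ with $\Omega\subseteq\operatorname{conv}K+D+\eta B_Z$.

Property (H1) says that $D^*$ has a bounded base. Property (H2) is an approximate convex analogue of Dickson's lemma, by which every upper set of $\mathbb N^n$ is finitely generated.

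**Proposition 2.3** *Suppose that* (H1) *holds. Then $D$ is generating. Moreover, there is $\alpha>0$ such that, for every finite $\Lambda\subseteq D^*$, some $u\in D\cap\alpha B_Z$ satisfies $\lambda(u)\ge\|\lambda\|$ for all $\lambda\in\Lambda$.*

*Proof* If $0\le\lambda\le\mu$, then $\|\lambda\|\le e^{**}(\mu)\le\|e^{**}\|\|\mu\|$. Thus $D^*$ is normal and $D$ is generating.

We may assume that $\Lambda$ is nonempty and consists of unit vectors. Each $\lambda\in\operatorname{conv}\Lambda$ has $e^{**}(\lambda)\ge1$, so (2.1) gives $\sup_{D\cap B_Z}\lambda\ge(\gamma\|e^{**}\|)^{-1}$. By the minimax theorem, $\alpha=2\gamma\|e^{**}\|$ works. □

**Proposition 2.4** *The following are equivalent.*

(i) *$D$ satisfies* (H2).

(ii) *If a bounded net $(\lambda_i)$ in $D^*$ converges weak\* to $\lambda_0$, then $\operatorname{dist}(\lambda_i-\lambda_0,D^*)\to0$.*

(iii) *Let $Y$ be a finite-dimensional normed space, $\Omega\subseteq Y\times D$ be nonempty and bounded, and $\rho,\eta>0$. Then there is a finite $K\subseteq\Omega$ such that, for all $c\in B_{Y^*}$ and $\lambda\in D^*_\rho$,*
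$$\min_{(y,w)\in K}\{c(y)+\lambda(w)\}\le\inf_{(y,w)\in\Omega}\{c(y)+\lambda(w)\}+\eta.$$

*Proof* (i)⇒(ii). Suppose that (ii) fails. By (2.2), after passing to a subnet, there are $\eta>0$ and $d_i\in D\cap B_Z$ with $(\lambda_i-\lambda_0)(d_i)\le-\eta$ and $\lambda_0(d_i)\to s$. In particular, $\limsup\lambda_i(d_i)\le s-\eta$.

The set $\Omega:=\{d\in D\cap B_Z : \lambda_0(d)\ge s-\eta/3\}$ eventually contains $d_i$. As the net is bounded, (H2) gives a finite $K\subseteq\Omega$ such that eventually $\lambda_i(d_i)\ge\min_K\lambda_i-\eta/3$. Hence $\liminf\lambda_i(d_i)\ge s-2\eta/3$, a contradiction.

(ii)⇒(iii). Denote the infimum over $\Omega$ by $\sigma(c,\lambda)$, and let $\|y\|,\|w\|\le r$ on $\Omega$. By (2.2),
$$\sigma(c,\lambda)\ge\sigma(c_0,\lambda_0)-r\|c-c_0\|-r\operatorname{dist}(\lambda-\lambda_0,D^*).$$
So $\sigma$ is lower semicontinuous on the compact space $B_{Y^*}\times D^*_\rho$. The sets $\{(c,\lambda) : c(y)+\lambda(w)<\sigma(c,\lambda)+\eta\}$, indexed by $(y,w)\in\Omega$, form an open cover. A finite subcover gives $K$.

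(iii)⇒(i). Take $Y=\{0\}$ and $\rho=1$. If some $w\in\Omega$ had distance greater than $\eta$ from $\operatorname{conv}K+D$, separation would give $\lambda\in D_1^*$ with $\lambda(w)<\min_K\lambda-\eta$. This is excluded by (iii). □

**Example 2.5** Let $Z$ be the $c_0$-sum of a sequence of spaces of Hermitian matrices, with the operator norms, and let $D$ consist of the sequences of positive semidefinite matrices. Matrices of size one give $c_0^+$. The norm is additive on $D^*$, so (H1) holds. For $\lambda,\mu\in D^*$ and every $n$,
$$\operatorname{dist}(\lambda-\mu,D^*)\le\sum_{k\le n}\|\lambda_k-\mu_k\|+\sum_{k>n}\|\mu_k\|.$$
Thus (H2) holds by Proposition 2.4. This cone has nonsupport points and is not solid.

## 3 Duality

Let $Y$ be a Banach space ordered by a closed convex cone $C$. Let $S$ be a nonempty set, and let $F:S\to2^Y$ and $G:S\to2^Z$ have nonempty values. For $z\in Z$ we consider
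$$(\mathrm P_z)\qquad\text{Minimize }F(x),\quad x\in A_z:=\{x\in S : G(x)\cap(z-D)\ne\emptyset\}.$$
The right-hand side $z$ is *feasible* if $A_z\ne\emptyset$. Put
$$E_0:=(F,G)(S)+C\times D,\qquad E:=\operatorname{cl}E_0,\qquad V(z):=\operatorname{cl}(F(A_z)+C).$$
Then $V(z)=\operatorname{cl}\{y : (y,z)\in E_0\}$, and $V(w)\subseteq V(z)$ whenever $w\le z$.

As in [6], the problem is *closely convexlike* if $E$ is convex. It is a *conic linear program* if $Y=\mathbb R$, $C=\mathbb R_+$, $S$ is a closed convex cone in a Banach space, and $F,G$ are restrictions of continuous linear maps.

**Definition 3.1** A feasible $z$ is *regular* if, whenever $c^*\in C^*$ attains its minimum over $V(z)$ at $y_0$, there is $d^*\in D^*$ with
$$\langle c^*,y-y_0\rangle+\langle d^*,w-z\rangle\ge0\quad\text{for all }(y,w)\in(F,G)(S).\tag{3.1}$$
It is *stably regular* if every element of $z+D$ is regular.

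For a scalar problem with finite value, regularity means that there is no duality gap and that the dual problem has a solution.

For $u\in D$, let
$$I(u):=\{tu+d : t>0,\ d\in D\}.$$
This is a dense convex subset of $D$, and $I(u)=\operatorname{int}D$ when $u\in\operatorname{int}D$.

**Definition 3.2** The cone $D$ is a *Slater cone* if, for every closely convexlike problem with $\dim Y<\infty$ and every feasible $\bar w$, there is $u\in D$ such that all $z\in\bar w+I(u)$ are regular.

When $\bar w\in G(\bar x)$, the requirement $z-\bar w\in I(u)$ is Slater's condition at $\bar x$ with $I(u)$ in place of the interior.

An interior slack makes the dual objective coercive. The next lemma replaces coercivity.

**Lemma 3.3** *Suppose that* (H1) *and* (H2) *hold. Let $\mathcal B$ be a family of weak\* continuous functions $D^*\to[-r,r]$ which is totally bounded in the supremum norm on each $D^*_\rho$. Then there is $u\in D$ with the following property. For all $t,R>0$ there is $M>0$ such that*
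$$\sup_{\lambda\in D^*}\{\beta(\lambda)-\lambda(z)\}=\sup_{\lambda\in D^*_M}\{\beta(\lambda)-\lambda(z)\}$$
*whenever $\beta\in\mathcal B$, $z\ge tu$ and $\|z\|\le R$.*

*Proof* For $k\ge0$, put $\Delta_k:=D^*_{4^k}$ and $\eta_k:=4^{-k}$.

*Step 1: construction of $u$.* There is a finite set $\Lambda_k\subseteq\Delta_k$ such that, for all $\beta\in\mathcal B$ and $\lambda\in\Delta_k$, some $\lambda'\in\Lambda_k$ satisfies
$$\beta(\lambda')\ge\beta(\lambda)-\eta_k,\qquad\operatorname{dist}(\lambda-\lambda',D^*)<\eta_k.\tag{3.2}$$
Indeed, fix $\beta$ and $\lambda'\in\Delta_k$. By Proposition 2.4(ii), the set of $\lambda$ satisfying (3.2) with $\eta_k/3$ in place of $\eta_k$ is a weak\* neighbourhood of $\lambda'$ in $\Delta_k$. Finitely many such neighbourhoods cover $\Delta_k$. We collect the corresponding points $\lambda'$ for all $\beta$ in a finite $\eta_k/3$-net of $\mathcal B$ on $\Delta_k$. We call $\lambda'$ in (3.2) a *$k$-reduction* of $\lambda$ for $\beta$.

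For every pair $(\lambda,\lambda')\in\Lambda_{k+1}\times\Lambda_k$ with $\operatorname{dist}(\lambda-\lambda',D^*)<\eta_k$, fix $\mu_k(\lambda,\lambda')\in D^*$ within $\eta_k$ of $\lambda-\lambda'$. Proposition 2.3 gives $u_k\in D\cap\alpha B_Z$ such that $\nu(u_k)\ge\|\nu\|$ for all $\nu\in\Lambda_k$ and all $\nu=\mu_k(\lambda,\lambda')$. Set
$$u:=\sum_{k\ge1}2^{-k}u_k.$$

*Step 2: two estimates.* Fix $t,R,\beta,z$ as in the statement. Put $\varphi(\lambda):=\beta(\lambda)-\lambda(z)$, $s:=\sup_{D^*}\varphi\in[-r,r]$ and $L:=1+R$. If $\lambda'$ is a $k$-reduction of $\lambda$ and $\mu\in D^*$ is within $\eta_k$ of $\lambda-\lambda'$, then
$$\varphi(\lambda')\ge\varphi(\lambda)-L\eta_k+\mu(z)\ge\varphi(\lambda)-L\eta_k.\tag{3.3}$$
Choose $k_0\ge1$ with $2^{k_0}\ge4(2r+3L)/t$. Then
$$k\ge k_0,\quad\lambda\in\Lambda_k,\quad\varphi(\lambda)\ge s-3L\quad\Longrightarrow\quad\lambda\in\Delta_{k-1},\tag{3.4}$$
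because $t2^{-k}\|\lambda\|\le\lambda(z)=\beta(\lambda)-\varphi(\lambda)\le2r+3L$.

*Step 3: each $\Lambda_k$ contains almost maximizers.* For $k\ge k_0$, let
$$\Gamma_k:=\{\lambda\in\Lambda_k : \varphi(\lambda)\ge s-3L\eta_k\}.$$
Choose $\lambda\in D^*$ with $\varphi(\lambda)\ge s-L\eta_k$, and $n\ge k$ with $\lambda\in\Delta_n$. Take successive reductions at the levels $n,n-1,\dots,k$. By (3.3), the accumulated loss in $\varphi$ never exceeds $L\sum_{j\ge k}\eta_j\le2L\eta_k$. By (3.4), each next reduction is therefore defined. The last one belongs to $\Gamma_k$, so $\Gamma_k\neq\emptyset$.

*Step 4: the sets $\Gamma_k$ are uniformly bounded.* Let $k\ge k_0$ and $\lambda\in\Gamma_{k+1}$. By (3.4), $\lambda$ has a $k$-reduction $\lambda'$. With $\mu=\mu_k(\lambda,\lambda')$, inequality (3.3) gives
$$s\ge\varphi(\lambda')\ge s-\tfrac74L\eta_k+t2^{-k}\|\mu\|.$$
Hence $\lambda'\in\Gamma_k$ and $\|\mu\|\le(2L/t)2^{-k}$. It follows that $\|\lambda\|\le\|\lambda'\|+(1+2L/t)2^{-k}$.

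By induction, all $\Gamma_k$ lie in $D^*_M$, where $M:=4^{k_0}+1+2L/t$ does not depend on $\beta$ or $z$. Step 3 now gives $\sup_{D^*_M}\varphi=s$. □

**Remark 3.4** For $D=c_0^+$ the direction $u$ can be written down. Choose $n_1<n_2<\cdots$ so that deleting the coordinates beyond $n_k$ from any $\lambda\in\Delta_k$ lowers each $\beta\in\mathcal B$ by at most $4^{-k}$. The proof then works with these truncations as reductions and with $u_k$ the indicator of $\{1,\dots,n_{k+1}\}$. Thus $z$ has to tend to zero slowly compared with the influence of the distant constraints on the functions $\beta$.

**Theorem 3.5** (Strong duality) *Suppose that $D$ is solid, or satisfies* (H1) *and* (H2). *Consider a closely convexlike problem with $\dim Y<\infty$, and let $\bar w$ be feasible. Then there is $u\in D$ with the following properties.*

(i) *For all $t,R>0$ there is $\kappa>0$ such that*
$$\operatorname{dist}(y,V(z))\le\kappa\|w-z\|\tag{3.5}$$
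*whenever $z\ge\bar w+tu$, $\|z-\bar w\|\le R$, $(y,w)\in E$ and $\|y\|\le R$.*

(ii) *For every $z\in\bar w+I(u)$, the set $V(z)$ is convex and $z$ is regular.*

*Proof* Replacing $G$ by $G-\bar w$, we assume that $\bar w=0$. Fix $\bar y$ with $(\bar y,0)\in E_0$.

(i) Suppose first that $D$ is solid, and choose $u$ and $\rho>0$ with $u+\rho B_Z\subseteq D$. If $\theta\in(0,1)$ and $(1-\theta)\|w-z\|<\theta t\rho$, then $z-(1-\theta)w\in\operatorname{int}D$. Approximating $(1-\theta)(y,w)+\theta(\bar y,0)\in E$ by points of $E_0$, we get $(1-\theta)y+\theta\bar y\in V(z)$. This proves (3.5) with $\kappa=(R+\|\bar y\|)/(t\rho)$.

Now suppose that (H1) and (H2) hold.

*Step 1: finite subproblems.* For each integer $r>\|\bar y\|$, let
$$\Omega_r:=\{(y,w)\in E : w\in D,\ \|y\|\le r,\ \|w\|\le r\}.$$
Proposition 2.4(iii) gives finite sets $K_{r,n}\subseteq\Omega_r$, $n\ge1$, containing $(\bar y,0)$, such that for $c\in B_{Y^*}$ the functions
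$$\beta_{r,n,c}(\lambda):=\min_{(y,w)\in K_{r,n}}\{c(y)+\lambda(w)\}\qquad(\lambda\in D^*)$$
satisfy
$$0\le\beta_{r,n,c}(\lambda)-\inf_{(y,w)\in\Omega_r}\{c(y)+\lambda(w)\}\le1/n\qquad(\lambda\in D_n^*).\tag{3.6}$$
These functions are weak\* continuous, take values in $[-r,r]$, and are $r$-Lipschitz in $c$. For fixed $r$, compactness of $B_{Y^*}$ and (3.6) show that they form a totally bounded family on each $D^*_\rho$. Let $u^{(r)}\in D$ be given by Lemma 3.3 for this family.

*Step 2: return from $E$ to $E_0$.* Let $\Pi$ be the union of the polytopes $\operatorname{conv}K_{r,n}$. Since $E$ is convex, $\Pi\subseteq E$. Let $\Pi_0\subseteq\Pi$ be the countable set obtained by using only rational convex combinations.

For $p=(y,w)\in\Pi_0$, choose $(y_m,w_m)\in E_0$ with $y_m\to y$ and $\|w_m-w\|\le4^{-m}$. Choose $d_m\in D$ with $w_m-w\le d_m$ and $\|d_m\|\le\gamma4^{-m}$, and put $d^p:=\sum_m2^md_m$. Then $(y_m,w+2^{-m}d^p)\in E_0$. Hence $y\in V(w+\delta d^p)$ for all $\delta>0$.

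Enumerate as $(a_i)$ all the vectors $u^{(r)}$, all the vectors $d^p$, and the second coordinates of the points of all $K_{r,n}$. They lie in $D$, and
$$u:=\sum_i2^{-i}(1+\|a_i\|)^{-1}a_i$$
dominates a positive multiple of each. We claim that
$$y\in V(w+\delta u)\quad\text{for all }(y,w)\in\Pi,\ \delta>0.\tag{3.7}$$
This holds on $\Pi_0$ by construction. Let $(y,w)=\sum_j\theta_j(y^j,w^j)$ be a convex combination of points of $K_{r,n}$. If the rational convex coefficients $\theta'_j$ are close enough to $\theta_j$, the resulting point $(y',w')$ satisfies
$$w'-w\le\sum_j|\theta_j'-\theta_j|w^j\le\delta u/2.$$
Thus $y'\in V(w'+\delta u/2)\subseteq V(w+\delta u)$. Letting $\theta'\to\theta$ proves (3.7).

*Step 3: the estimate.* Fix $t,R>0$ and an integer $r>\max\{R+1,\|\bar y\|\}$. Let $z\ge tu$, $\|z\|\le R$, $0<\delta\le t/2$, and $z':=z-\delta u$. All these points $z'$ lie in one bounded set and dominate one positive multiple of $u^{(r)}$. Lemma 3.3 therefore gives a single $M$ for all of them.

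The set
$$V_n:=\{y : (y,w)\in\operatorname{conv}K_{r,n}\text{ for some }w\le z'\}$$
is compact and convex, and it contains $\bar y$. By (3.7), $V_n\subseteq V(z)$. Let $n\ge M$, $c\in B_{Y^*}$ and $(y,w)\in\Omega_r$. The minimax theorem, Lemma 3.3 and (3.6) give, in turn,
$$\min_{V_n}c=\sup_{\lambda\in D^*}\{\beta_{r,n,c}(\lambda)-\lambda(z')\}=\sup_{\lambda\in D^*_M}\{\beta_{r,n,c}(\lambda)-\lambda(z')\}\le c(y)+M\|w-z'\|+\frac1n.$$
By separation, $\operatorname{dist}(y,V_n)\le M\|w-z'\|+1/n$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$\operatorname{dist}(y,V(z))\le M\|w-z\|\quad\text{for all }(y,w)\in\Omega_r.$$

Finally, let $(y,w)\in E$ with $\|y\|\le R$. Choose $d\in D$ with $w\le z+d$ and $\|d\|\le\gamma\|w-z\|$. If $\|d\|\le1$, then $(y,z+d)\in\Omega_r$, so $\operatorname{dist}(y,V(z))\le M\|d\|$. Otherwise $\operatorname{dist}(y,V(z))\le\|y-\bar y\|\le2r\|d\|$. Hence (3.5) holds with $\kappa=\gamma\max\{M,2r\}$.

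(ii) Taking $w=z$ and $R$ arbitrarily large in (3.5) shows that $V(z)=\{y : (y,z)\in E\}$. This set is convex.

Suppose that $c^*$ attains its minimum over $V(z)$ at $y_0$, and take $R>\max\{\|y_0\|,\|z\|\}$. By (3.5), the continuous convex function
$$(y,w)\mapsto\langle c^*,y-y_0\rangle+\kappa\|c^*\|\,\|w-z\|$$
has a local, hence global, minimum on $E$ at $(y_0,z)$. So one of its subgradients $(c^*,d^*)$ at this point is nonnegative on $E-(y_0,z)$, see [13]. Since this set contains $\{0\}\times D$, we have $d^*\in D^*$. This proves (3.1). □

The next theorem shows that, for a nonsolid cone with a nonsupport point, both hypotheses are necessary.

**Theorem 3.6** (Failure of duality) *Suppose that $N(D)\ne\emptyset$, that $D$ is not solid, and that* (H1) *or* (H2) *fails. Then there is a conic linear program such that, for every feasible $z_0$, the problem $(\mathrm P_{z_0})$ has an optimal solution and the regular elements of $z_0+D$ form a meagre subset of $z_0+D$.*

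*Proof* Fix $e\in N(D)$.

Suppose first that some $h\in Z$ is not in $D-D$. Take $S=\mathbb R$, $F(s)=-s$ and $G(s)=sh$. A feasible right-hand side has the form $z=s_0h+d$ with $d\in D$, and then $A_z=\{s_0\}$. For $c^*=1$, inequality (3.1) forces $d^*(h)=1$ and $d^*(d)=0$. Thus $d$ belongs to one of the sets
$$\{d\in D : \lambda(d)=0\text{ for some }\lambda\in D_1^*\text{ with }\lambda(e)\ge1/n\}.$$
These sets are closed, by weak\* compactness, and they miss $D+\varepsilon e$ for all $\varepsilon>0$. So they are nowhere dense in $d_0+D$ for every $d_0\in D$, as required.

From now on $D$ is generating. We shall construct $\rho\ge1$ and bounded sets $\Lambda_j\subseteq D^*$, $j\ge1$, such that the functions $g_j(z):=\inf_{\nu\in\Lambda_j}\nu(z)$ have the following properties.

(a) $0\le g_j(z)\le\rho\|z\|$ on $D$, and $\|\nu\|\ge4^j-\rho$ for all $\nu\in\Lambda_j$.

(b) Let $O_j$ be the open set of points near which $g_j$ coincides with a single element of $\Lambda_j$. For each $z\in D$, there are arbitrarily small $d\in D$ with $z+d\in O_j$.

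We use one observation for (b). No nonzero functional vanishes on $D$, since $N(D)\ne\emptyset$. Hence finitely many distinct functionals take pairwise distinct values at some $d\in D$. They then take pairwise distinct values at $z+sd$ for all but finitely many $s$.

*Case 1:* (H1) *fails.* By separation, $0$ lies in the norm-closed convex hull of the unit vectors of $D^*$. So there is a finite set $\Lambda_j\subseteq D^*$ of vectors of norm $4^j$ with a convex combination of norm at most $1$. This gives (a) with $\rho=1$, and the observation gives (b).

*Case 2:* (H2) *fails.* By Proposition 2.4(ii) and (2.2), there are $\lambda_0\in D^*$, $\rho\ge1$ and $\eta>0$ for which we can choose inductively $\lambda_n\in D^*_\rho$ and $d_n\in D\cap B_Z$, $n\ge1$, with
$$(\lambda_n-\lambda_0)(d_n)<-\eta,\qquad|(\lambda_n-\lambda_0)(d_m)|<1/n\quad(m<n).$$
Take $(\mu_n)$ from Lemma 2.1. Passing to a subsequence of $(\mu_n)$, we arrange that $\mu_n(d_n)\to0$. Put
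$$\nu_{j,n}:=\lambda_n+4^j\mu_n,\qquad\Lambda_j:=\{\nu_{j,n} : n\ge1\},$$
$$\ell(z):=\liminf_n\lambda_n(z)=\liminf_n\nu_{j,n}(z).$$
Since $g_j\le\ell$, property (a) holds.

Given $j$, $z\in D$ and $\varepsilon>0$, choose $n$ with $\nu_{j,n}(z)+\varepsilon4^j\mu_n(d_n)<\ell(z)+\varepsilon\eta$. For $z':=z+\varepsilon d_n$ we get
$$g_j(z')\le\nu_{j,n}(z')<\ell(z)+\varepsilon\lambda_0(d_n)=\ell(z').$$
The last equality holds because $\lambda_m(d_n)\to\lambda_0(d_n)$ as $m\to\infty$. Since $\Lambda_j$ is bounded, it follows that near $z'$ the function $g_j$ is the minimum of finitely many elements of $\Lambda_j$. The observation now gives (b).

In both cases, $g:=\sum_j2^{-j}g_j$ is continuous, concave, positively homogeneous and nondecreasing on $D$. Define a conic linear program by
$$S:=\{(s,w)\in\mathbb R\times D : s\le g(w)\},\qquad F(s,w):=-s,\qquad G(s,w):=w.$$
Its feasible right-hand sides are the points $z\in D$, and $(g(z),z)$ solves $(\mathrm P_z)$.

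Suppose that $z\in D\cap\bigcap_jO_j$ is regular, and let $g_j=\nu_j\in\Lambda_j$ near $z$. By (3.1) and the monotonicity of every summand of $g$, all sufficiently small $d\in D$ satisfy
$$2^{-j}\nu_j(d)\le g(z+d)-g(z)\le d^*(d).$$
Now (a) and (2.1) give $4^j-\rho\le\gamma2^j\|d^*\|$ for all $j$, which is impossible. By (b), each $O_j\cap(z_0+D)$ is open and dense in $z_0+D$. This completes the proof. □

**Theorem 3.7** (Classification) *Let $D$ be a closed convex cone in a Banach space, with $N(D)\neq\emptyset$. The following are equivalent.*

(i) *$D$ is a Slater cone.*

(ii) *Every conic linear program with constraint cone $D$ has at least one stably regular right-hand side.*

(iii) *$D$ is solid, or $D$ satisfies* (H1) *and* (H2).

*Proof* If (i) holds, the point $\bar w+u$ of Definition 3.2 is stably regular, so (ii) holds. Theorem 3.6 and Baire's theorem in $z_0+D$ give (ii)⇒(iii). Theorem 3.5 gives (iii)⇒(i). □

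For $l^p_+$, which for $p=2$ is the constraint cone of [6, Example 4.6], a condition of Slater type cannot even exclude a duality gap.

**Example 3.8** Let $1\le p<\infty$, index $l^p$ by the dyadic subintervals of $[0,1)$, and let $D=l^p_+$. Put $\varepsilon_j:=2^{-j/(2p)}$ and
$$S:=L^1_+[0,1],\qquad F(x):=-\int_0^1x,\qquad G(x)_J:=\varepsilon_j\int_Jx\quad(|J|=2^{-j}).$$
The map $G$ is continuous, since $\sum_j\varepsilon_j^p<\infty$. Let $J_j(b)$ be the dyadic interval of length $2^{-j}$ containing $b$, and let $J'_j(b):=J_{j-1}(b)\setminus J_j(b)$.

Given $u\in D$, put $\Theta(b):=\sum_{j\ge1}u_{J'_j(b)}/\varepsilon_j$. Hölder's inequality gives $\int_0^1\Theta\le\|u\|\sum_j\varepsilon_j$, so we can fix $b$ with $\Theta(b)<\infty$. Let $z^b$ equal $\varepsilon_j$ at $J_j(b)$, $j\ge0$, and $0$ elsewhere. Set $z:=u+kz^b$, where $k>\Theta(b)$.

The intervals $J'_j(b)$ partition $[0,1)\setminus\{b\}$, so the value of $(\mathrm P_z)$ is at least $-\Theta(b)$. On the other hand, $x_n:=k2^n1_{J_n(b)}$ satisfies $F(x_n)=-k$ and $G(x_n)\to kz^b\le z$. The dual value is therefore at most $-k$. Thus arbitrarily large gaps occur above every feasible right-hand side.

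The next example shows that two restrictions in Theorem 3.5 cannot be removed.

**Example 3.9** Let $D=c_0^+$ and $S=l^2$.

(i) *The direction $u$ must depend on $\bar w$.* Take $F(x)=\|x\|^2$ and $G(x)=x$. The only possible multiplier at a feasible $z$ is $2z^-$. Given $u\in D$, choose distinct $n_k$ with $u_{n_k}\le1/k$, and put $\bar w:=-\sum_k(2/k)e_{n_k}$. Then $(\bar w+u)^-\notin l^1$, so $\bar w+u$ is not regular.

(ii) *The assumption $\dim Y<\infty$ cannot be dropped.* Take $Y=l^2$, $C=l^2_+$, $F(x)=-x$ and $G(x)=(x_n^2)_n$. If all $z_n>0$, choose an infinite set $J$ with $\sum_{n\in J}z_n<\infty$. Put $x^0_n=\sqrt{z_n}$ on $J$ and $x^0_n=0$ elsewhere. Then $c^*=2x^0$ attains its minimum over $V(z)$ at $-x^0$. Inequality (3.1) would force $d^*_n=1$ on $J$, which is impossible in $l^1$. So no right-hand side is stably regular.

### 3.1 Banach Lattices and C\*-Algebras

**Theorem 3.10** *Suppose that $N(D)\ne\emptyset$.*

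(i) *If $D$ is the positive cone of a Banach lattice $Z$, then $D$ is a Slater cone if and only if $Z$ is lattice isomorphic to $c_0$ or to $C(K)$ for a compact space $K$.*

(ii) *If $D$ is the positive cone in the self-adjoint part of a C\*-algebra, then $D$ is a Slater cone if and only if the algebra is unital or is a $c_0$-sum of a sequence of matrix algebras.*

*Proof* The solid cases are the spaces $C(K)$, by Kakutani's theorem, and the unital algebras. Together with Example 2.5 and Theorem 3.7, this proves sufficiency. For necessity we may assume that $D$ is nonsolid and satisfies (H1) and (H2).

We first show that every order interval $[0,a]$ is compact. Let $\lambda_i\to\lambda_0$ weak\* in $D_1^*$. By Proposition 2.4, there are $\mu_i\in D^*$ with $\|\lambda_i-\lambda_0-\mu_i\|\to0$. For $w\in[0,a]$ we have $0\le\mu_i(w)\le\mu_i(a)\to0$. Hence the bounded set $[0,a]$ is equicontinuous on $D_1^*$. In both settings $\|w\|\le2\sup_{\lambda\in D_1^*}|\lambda(w)|$, so the Arzelà–Ascoli theorem gives compactness.

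(i) A Banach lattice with compact order intervals is atomic and has order continuous norm [14]. Its normalized atoms $(e_i)_{i\in\Gamma}$ thus form an unconditional basis, with positive coordinate functionals of norm one. Applying Proposition 2.3 to these functionals gives $\|\sum_{i\in J}e_i\|\le\alpha$ for every finite $J$. So $Z$ is lattice isomorphic to $c_0(\Gamma)$. A nonsupport point has no zero coordinate, so $\Gamma$ is countable. It is infinite because $D$ is nonsolid.

(ii) The map $x\mapsto axa^*$ sends the positive part of the unit ball into $[0,aa^*]$, so it is compact. By polarization, $x\mapsto axa$ is compact for every $a$. A C\*-algebra with this property is a $c_0$-sum of algebras of all compact operators on Hilbert spaces $H_i$, see [15].

Suppose that some $H_i$ contains an orthonormal sequence $(\xi_n)_{n\ge0}$. The vector functionals $\lambda_n$ of $\xi_0+\xi_n$, $n\ge1$, converge weak\* to the vector functional $\lambda_0$ of $\xi_0$. The projection $d_n$ onto the span of $\xi_0-\xi_n$ satisfies $(\lambda_n-\lambda_0)(d_n)=-1/2$. This contradicts (2.2) and Proposition 2.4. So all $H_i$ are finite-dimensional, and their number is countably infinite as in (i). □

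In particular, the positive cones of $c_0$ and $C[0,1]$ are Slater cones, but their product is not.

### 3.2 Spaces That Carry a Nonsolid Slater Cone

Recall that $Z$ is a *Grothendieck space* if every weak\* null sequence in $Z^*$ is weakly null. Reflexive spaces and $L^\infty$ are examples. A separable Grothendieck space is reflexive.

We use the following theorem of Godefroy, Kalton and Lancien [16]. A separable Banach space embeds isomorphically in $c_0$ if, for some $c>0$, its dual norm satisfies
$$\limsup_n\|\nu+\nu_n\|\ge\|\nu\|+c\limsup_n\|\nu_n\|\tag{3.8}$$
for every $\nu$ and every weak\* null sequence $(\nu_n)$.

**Theorem 3.11** (i) *A Banach space contains a nonsolid Slater cone with a nonsupport point if and only if it is not a Grothendieck space.*

(ii) *A separable Banach space contains a normal cone of this kind if and only if it is isomorphic to an infinite-dimensional closed subspace of $c_0$.*

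*Proof* (i) Such a cone satisfies (H1), so the sequence of Lemma 2.1 is not weakly null.

Conversely, if $Z$ is not a Grothendieck space, there are a weak\* null sequence $(f_n)$ and $e^{**}\in Z^{**}$ with $e^{**}(f_n)\ge1$. Define $T:Z\to c_0$ by $Tz=(f_n(z))_n$, and let $D:=T^{-1}(c_0^+)$. For $a\in l^1_+$,
$$\|a\|\le e^{**}(T^*a)\le\|e^{**}\|\,\|T^*a\|.\tag{3.9}$$
By (3.9) and the Krein–Šmulian theorem, $T^*(l^1_+)$ is weak\* closed. It therefore equals $D^*$, and (H1) holds with $\|T\|e^{**}$.

Suppose that a bounded net $(T^*a_i)$, with $a_i\in l^1_+$, converges weak\* to $\lambda_0$. By (3.9), every subnet has a further subnet along which $a_i\to a$ weak\*. Then $\lambda_0=T^*a$, and Example 2.5 gives
$$\operatorname{dist}(T^*a_i-\lambda_0,D^*)\le\|T\|\operatorname{dist}(a_i-a,l_+^1)\to0$$
along that subnet. So (H2) holds, and $D$ is a Slater cone.

The cone is not solid, since $(f_n)\subseteq D^*$ is weak\* null but not norm null. Proposition 2.3 gives a bounded sequence $u_n\in D$ with $f_n(u_n)>0$, and then $\sum_n2^{-n}u_n\in N(D)$.

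(ii) An infinite-dimensional closed subspace $Z$ of $c_0$ is separable and nonreflexive, so it is not a Grothendieck space. Choose a weak\* null sequence $(f_n)$ and $e^{**}$ with $e^{**}(f_n)\ge1+\|e^{**}\|$. Let $h_n$ be the restrictions to $Z$ of the coordinate functionals. Apply the construction in (i) to the sequence of all $f_n\pm h_n$. The resulting $T$ is an isomorphic embedding, so $D$ is normal.

Conversely, let $D$ be a normal nonsolid Slater cone with $N(D)\ne\emptyset$. Then $\dim Z=\infty$ by Lemma 2.1, and (H1) and (H2) hold. As $D^*$ is generating,
$$|\nu|:=\inf\{e^{**}(\lambda+\lambda') : \nu=\lambda-\lambda',\ \lambda,\lambda'\in D^*\}$$
is an equivalent norm on $Z^*$. If $\lambda_n\to\lambda$ weak\* in $D^*$, then (H1) and Proposition 2.4(ii) yield
$$\liminf_n\big(e^{**}(\lambda_n)-\|\lambda_n-\lambda\|\big)\ge e^{**}(\lambda).$$

Let $(\nu_n)$ be weak\* null. Choose decompositions $\nu+\nu_n=\lambda_n-\lambda'_n$ that are optimal up to $1/n$. By separability, every subsequence has a further subsequence along which both parts converge weak\*. Adding the last inequality for the two parts, we conclude that
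$$\liminf_n\big(|\nu+\nu_n|-\|\nu_n\|\big)\ge|\nu|.$$
Since bounded sets are weak\* metrizable, the unit ball of $|\cdot|$ is weak\* closed. Hence $|\cdot|$ is dual to an equivalent norm on $Z$. It also satisfies (3.8), so $Z$ embeds in $c_0$. □

## 4 Applications to Optimality Conditions

Let $Q\ne Y$ be a nonempty convex set with $tQ=Q$ for all $t>0$ and $Q+C\subseteq Q$. Following [6], a pair $(x_0,y_0)$ with $x_0\in A_z$ and $y_0\in F(x_0)$ is a *Q-efficient solution* of $(\mathrm P_z)$ if $(F(A_z)-y_0)\cap-Q=\emptyset$.

The dual problem $(\mathrm D_z)$ is to maximize $\hat y$ over the triples $(c^*,d^*,\hat y)\in(Q^*\setminus\{0\})\times D^*\times Y$ satisfying
$$\langle c^*,\hat y\rangle\le\inf_{(y,w)\in(F,G)(S)}\{\langle c^*,y\rangle+\langle d^*,w-z\rangle\}.$$
A feasible triple $(c^*,d^*,y_0)$ is Q-efficient if no feasible triple has $\hat y\in y_0+Q$.

**Theorem 4.1** *Under the assumptions of Theorem* 3.5, *let $u$ be the direction given there and let $z\in\bar w+I(u)$. Let $x_0\in S$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(z-D)$.*

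(i) *Suppose that $Q$ is open, or that $F(A_z)+C$ is closed or convex. If $(x_0,y_0)$ is a Q-efficient solution of $(\mathrm P_z)$, then there are $c^*\in Q^*\setminus\{0\}$ and $d^*\in D^*$ such that*
$$\langle c^*,y-y_0\rangle+\langle d^*,w-z_0\rangle\ge0\ \text{ on }(F,G)(S),\qquad\langle d^*,z_0-z\rangle=0.\tag{4.1}$$

(ii) *If $Q$ is open and such $c^*,d^*$ satisfy* (4.1), *then $(x_0,y_0)$ and $(c^*,d^*,y_0)$ are Q-efficient solutions of $(\mathrm P_z)$ and $(\mathrm D_z)$, respectively.*

*Proof* (i) The set $F(A_z)+C$ misses $y_0-Q$. If $Q$ is open or $F(A_z)+C$ is closed, then $V(z)$, which is convex by Theorem 3.5, also misses $y_0-Q$. In every case, therefore, a convex set with closure $V(z)$ is disjoint from $y_0-Q$.

Separation in the finite-dimensional space $Y$ gives $c^*\in Q^*\setminus\{0\}$ that attains its minimum over $V(z)$ at $y_0$. In particular, $c^*\in C^*$. Theorem 3.5 gives $d^*\in D^*$ satisfying (3.1). Taking $(y,w)=(y_0,z_0)$ and using $z_0\le z$, we get $\langle d^*,z_0-z\rangle=0$. This proves (4.1).

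(ii) The argument is that of [6]. Every element of $Q^*\setminus\{0\}$ is strictly positive on the open set $Q$. By (4.1), $\langle c^*,y-y_0\rangle\ge0$ on $F(A_z)$, so $(x_0,y_0)$ is Q-efficient. The triple $(c^*,d^*,y_0)$ is dual feasible. Every dual feasible $(\hat c^*,\hat d^*,\hat y)$ satisfies $\langle\hat c^*,\hat y-y_0\rangle\le0$, so $\hat y\notin y_0+Q$. □

One direction $u$ serves all $Q$ and all solutions at once. Taking $Q=\operatorname{int}C$ when $C$ is solid, or the interior of a Henig dilating cone when $C$ has a base, gives necessary and sufficient conditions for weak and Henig efficiency. Taking $Q=\operatorname{qri}C$ gives a necessary condition for quasi-relative efficiency when $F(A_z)+C$ is closed or convex. No hypothesis on a contingent cone at the solution is needed.

For scalar problems these solution concepts coincide. By Theorem 3.6, Theorem 4.1 therefore extends to no other constraint cone with a nonsupport point.

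## 5 Conclusions

Among closed convex cones with a nonsupport point in a Banach space, a Slater theorem in the sense of Definition 3.2 holds exactly for the solid cones and for the cones satisfying (H1) and (H2). For the others, including $l^p_+$ and $L^p_+[0,1]$ with $p<\infty$, some conic linear program has no stably regular right-hand side. For these cones, supplementary hypotheses such as those in [2–6] cannot in general be replaced by a stronger notion of interior.

The assumption $N(D)\ne\emptyset$ was used only for necessity, and we have not classified the cones without nonsupport points. We also leave open the corresponding classification when only a zero duality gap is required.
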